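\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,booktabs}
\usepackage{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

\title{A Short Analysis of Dictionary Learning from Incomplete Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An overcomplete dictionary can be learned in polynomial time even when most entries of the training samples are missing. Nguyen, Soni and Hegde (2018) proposed a descent algorithm and a spectral initialization for this task. Their analysis is long, and it relies on the earlier theory for complete samples. In this paper, we give short, self-contained proofs for both algorithms. First, we derive linear convergence from the first two moments of a single gradient sample. Second, we derive the initialization guarantee from one fourth-moment estimate. Neither proof needs the original ``democracy'' assumption, and at a constant sampling rate neither needs a fully observed sample.
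\end{abstract}

\section{Introduction}

\subsection{Motivation}

In dictionary learning, one sees vectors $A^*x$, where $A^*\in\R^{n\times m}$ is unknown and $x$ is random and $k$-sparse, and one wants to find the columns (atoms) of $A^*$. Nguyen, Soni and Hegde~\cite{NSH} studied the case in which each coordinate of each sample is revealed only with probability $\rho$. Their main result has two parts: a descent algorithm converges from a coarse estimate~\cite[Theorem 3]{NSH}, and a spectral algorithm supplies that estimate~\cite[Theorem 5]{NSH}.

The algorithms take a few lines each, but the analysis takes thirteen lemmas and five claims. It also imports from Arora, Ge, Ma and Moitra~\cite{AGMM} a convergence framework, the control of the iterates in spectral norm, several perturbation bounds, and the correctness of the spectral test. Our aim is a proof that can be checked without any of this material.

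\subsection{Our Contributions}

We prove both parts with four lemmas. Apart from textbook inequalities, the only outside result we use is the matrix Bernstein inequality. Below, $\widetilde O$ hides powers of $\log n$.

\begin{Theorem}[Informal, descent]
From a coarse estimate, and with $\widetilde O(mk)$ incomplete samples per step, the descent algorithm converges linearly to mean squared error $O(1/(\rho^2n))$ in each column.
\end{Theorem}

\begin{Theorem}[Informal, initialization]
The spectral algorithm finds such an estimate from $\widetilde O(m/k)$ complete and $\widetilde O(mk/\rho)$ incomplete samples. For constant $\rho$, all the samples may be incomplete.
\end{Theorem}

Table~\ref{tab} compares the bounds. Removing the complete samples was left open in~\cite{NSH}. A few details of the original statements need to be made precise or corrected, and we list them after Theorems~\ref{thm:desc} and~\ref{thm:init}.

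\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & \cite{NSH} & This paper\\
\midrule
Samples per descent step & $\widetilde O(mk)$ & $\widetilde O(mk)$\\
Limiting column error, constant $\rho$ & $O(\sqrt{k/n})$ & $O(1/\sqrt n)$\\
Incomplete samples for initialization & $\widetilde O(mk/\rho^4)$ & $\widetilde O(mk/\rho)$\\
Complete samples & $\widetilde O(m)$ & $\widetilde O(m/k)$; none for constant $\rho$\\
Democracy & assumed & not assumed\\
\bottomrule
\end{tabular}
\caption{Guarantees of the two analyses.}\label{tab}
\end{table}

\subsection{Techniques}

Three observations shorten the argument.

First, the encoding step needs no cancellation between coefficients. A random support is so sparse that the interference from other atoms is small even in $\ell_1$ norm. The mask is handled by Hoeffding's inequality, because the entries of $A^*$ are small.

Second, concentration is needed only to keep the iterates in a fixed neighborhood of $A^*$, and crude bounds do that. In this neighborhood, the expected update multiplies each column error by a symmetric matrix with two explicit eigenvalues, up to a small bias. The rate and the limiting error then follow from the bias--variance identity.

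Third, we study the weighted covariance matrix of the initialization through its quadratic form. This is the expectation of a product of four scalars, and H\"older's inequality bounds all the terms created by the mask at once.

\subsection{Relation to Prior Work}

The model and the algorithms are those of~\cite{NSH}, which adapts~\cite{AGMM}. We keep several ideas from these two papers: replacing the estimated signs by the true ones, isolating the leading term of the expected gradient, reweighting the covariance by two samples, and truncating before applying Bernstein's inequality. Ruetz and Schnass~\cite{RS} analyze other alternating schemes on complete data. They average over supports in matrix form, and they measure error by the maximum of a column norm and a weighted spectral norm. We use both devices, with a different weight.

Other later analyses, such as~\cite{NOODL,IAR}, also treat different algorithms and complete data. Naumova and Schnass~\cite{NS} give a practical algorithm for masked data. We know of no proof of the guarantees considered here other than the one in~\cite{NSH}.

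\subsection{Organization}

Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:desc} and~\ref{sec:init} state the algorithms, the theorems and the key lemmas. Appendices~\ref{app:desc} and~\ref{app:init} prove the lemmas, and Appendix~\ref{app:sample} deduces the theorems. Appendix~\ref{app:remarks} justifies two comments on~\cite{NSH} and is not used in the proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The columns of $A$ and $A^*$ are $a_i$ and $a_i^*$, and those of any other matrix $X$ are $X_i$. We write $\norm{\cdot}$ for the Euclidean or spectral norm, and $\Diag X$ for the diagonal part of $X$. Put
\[
\ell=\log n,\qquad q=\frac km,\qquad q_2=\frac{k(k-1)}{m(m-1)}\le q^2,\qquad \eps=\frac1{\rho\sqrt n}.
\]
Throughout, $n$ is large, and the constants in $O(\cdot)$ and $\lesssim$ do not depend on $n,m,k$ or $\rho$. An event holds with high probability (w.h.p.) if it fails with probability $n^{-\omega(1)}$. All such bounds below are uniform, so we may intersect polynomially many of these events.

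\begin{Definition}[Incoherence]
A matrix $A$ with unit columns is $\mu$-incoherent if $|\ip{a_i}{a_j}|\le\mu/\sqrt n$ whenever $i\ne j$.
\end{Definition}

\begin{Definition}[Nearness]
A matrix $A$ is $(\delta,\kappa)$-near to $A^*$ if, after permuting its columns and changing their signs, $\max_i\norm{a_i-a_i^*}\le\delta$ and $\norm{A-A^*}\le\kappa\norm{A^*}$. We always assume that this relabeling has been done.
\end{Definition}

An incomplete sample is $y=P_\Gamma A^*x$, where $P_\Gamma$ is the coordinate projection onto a random set $\Gamma\subseteq[n]$. Different samples are independent. In the following assumptions, $K,L,B,C,G$ are positive constants.

\begin{Assumption}\label{as:inc}
We have $n\le m\le Kn$. The matrix $A^*$ has unit columns and is $\mu$-incoherent with $\mu\lesssim\sqrt n/\ell$.
\end{Assumption}

\begin{Assumption}\label{as:flat}
We have $\norm{A^*}\le L$, and $|A^*_{ti}|\le B/\sqrt n$ for all $t,i$.
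\end{Assumption}

\begin{Assumption}
The support $S$ of $x$ is a uniform $k$-subset of $[m]$. Given $S$, the entries $x_i$, $i\in S$, are pairwise independent. Each has a law depending only on $i$, with mean $0$, variance $1$, $|x_i|\ge C$ and $\E e^{x_i^2/G^2}\le2$.
\end{Assumption}

\begin{Assumption}\label{as:mask}
Each coordinate lies in $\Gamma$ with probability $\rho$, independently of the others and of $x$. Moreover, $\rho\ge1/(k+1)$ and $k\le\rho\sqrt n/\ell$.
\end{Assumption}

These conditions are all used in~\cite{NSH}. Its Lemma 1 requires $\mu\le\sqrt n/(2k)$ and $k=\Omega(\log m)$, which imply our bound on $\mu$. Its Appendix A.2 uses centered coefficients whose moments do not depend on the rest of the support. That paper also assumes \emph{democracy}: every restriction of $A^*$ to at least $\sqrt n$ rows is $\mu$-incoherent after normalization. We drop this condition. Read literally, it is incompatible with the others for large $n$ (Appendix~\ref{app:remarks}).

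\paragraph{Elementary facts.}
Assumption~\ref{as:mask} gives the following relations, which we use freely:
\[
1/\rho\le2k,\qquad k\eps\le1/\ell,\qquad \eps^2\le 2k\eps/\sqrt n\le n^{-1/2},\qquad q/\rho^2\le k\eps^2\le\eps .
\]
Let $\Pi$ be the coordinate projection onto $S$. Put $D=P_\Gamma/\rho$, with diagonal entries $d_t$, and $z=y/\rho=DA^*x$. Then $\E D=I$ and $D^2=D/\rho$. For a fixed square matrix $X$, comparing entries gives
\begin{equation}\label{eq:avg}
\E[\Pi X\Pi]=q_2X+(q-q_2)\Diag X,\qquad \E[DXD]=X+(\rho^{-1}-1)\Diag X .
\end{equation}
In particular, $\norm{\E[DXD]}\le\norm X/\rho$.

For fixed $u\in\R^n$, the terms of $\sum_t(d_t-1)A^*_{ti}u_t$ are independent and centered, and they lie in intervals of length at most $B\eps|u_t|$. By Hoeffding's inequality, w.h.p.
\begin{equation}\label{eq:hoeff}
\norm{A^{*T}(D-I)u}_\infty\le\eps\ell\norm u .
\end{equation}
Hence, for fixed $A$ with columns of norm at most $2$, w.h.p.
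\begin{equation}\label{eq:block}
\norm{\Pi A^T(D-I)A^*\Pi}\le2k\eps\ell\le2,\qquad
\norm{DA^*\Pi}^2=\rho^{-1}\norm{\Pi A^{*T}DA^*\Pi}\lesssim\rho^{-1}.
\end{equation}
The second bound follows from the first with $A=A^*$.

Finally, $\norm x_\infty\le\ell^{0.6}$ w.h.p. Each one-sample random matrix below has norm at most $n^{O(1)}(1+\norm x)^4$. By Cauchy--Schwarz, altering it on an event of probability $n^{-\omega(1)}$ changes its first two moments by $n^{-\omega(1)}$. We call such changes \emph{negligible}.

\section{The Descent Algorithm}\label{sec:desc}

The algorithm alternates between estimating the codes by thresholding and taking an approximate gradient step on the observed entries.

\begin{quote}
\textbf{Algorithm 1.} Given $A^0$, repeat the following for $s=0,\dots,T-1$.
\begin{enumerate}
\item Draw $p$ fresh samples. For each sample $y$, obtain $\hat x$ from $(A^s)^Ty/\rho$ by zeroing the entries of modulus less than $C/2$.
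\item Let $\hat g$ be the average of $(P_\Gamma A^s\hat x-y)\sgn(\hat x)^T$ over these samples, and set $A^{s+1}=A^s-\eta\hat g$.
\end{enumerate}
\end{quote}

\begin{Theorem}\label{thm:desc}
Fix a constant $\theta\in(0,1/2]$, and put $\eta=\theta m/(\rho k)$ and $\tau=\theta C/4$. Let $A^0$ be $(\delta,2)$-near to $A^*$ with $\delta\le1/\ell$, let $p\ge mk\ell^5$, and let $T\le n^{O(1)}$. There is an event $\mathcal G$, holding w.h.p., such that for all $i$ and all $s\le T$,
\[
\E\bigl[\norm{a_i^s-a_i^*}^2\one_{\mathcal G}\bigr]
\le(1-\tau)^s\max\bigl\{\norm{a_i^0-a_i^*}^2,\ \gamma\delta^2\bigr\}+O\Bigl(\frac1{\rho^2n}\Bigr),
\]
where $\gamma=O(m/(\rho p))=O(\ell^{-5})$.
\end{Theorem}

Since $\eps^2\le\sqrt{k/n}$, the theorem gives, for every allowed $\rho$,
\[
\max_i\E\bigl[\norm{a_i^s-a_i^*}^2\one_{\mathcal G}\bigr]\le(1-\tau)^s\max_i\norm{a_i^0-a_i^*}^2+O(\sqrt{k/n}).
\]
For constant $\rho$, as assumed in~\cite{NSH}, the limiting root mean square error is $O(1/\sqrt n)$. This recovers~\cite[Theorem 3]{NSH}, with two differences in the statement.

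First, the original inequality is written for each column without the term $\gamma\delta^2$. That term matters only for a column that starts much closer than the others, and then it is necessary (Appendix~\ref{app:remarks}). Second, the original statement does not display $\mathcal G$, although its proof also works on such an event~\cite[Lemma 12]{NSH}. The indicator can be removed if the algorithm skips any update with $\norm{A^{s+1}}_F>2\sqrt m$. No update is skipped on $\mathcal G$, and off $\mathcal G$ the squared error then stays $O(m)$.

For the proof, write $\Delta=A-A^*$, and call $A$ \emph{admissible} if
\[
\max_i\norm{\Delta_i}\le1/\ell\qquad\text{and}\qquad\sqrt\rho\,\norm\Delta\le2L .
\]
The matching norm is $\norm X_\rho=\max\{\max_i\norm{X_i},\sqrt\rho\,\norm X\}$. We need one lemma for each step of the algorithm.

\paragraph{Encoding step.}
The first lemma says that inner products with $z$ can be read off from the code.

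\begin{Lemma}\label{lem:enc}
Fix $a\in\R^n$ and $b\in\R^m$ of norm at most $2$, with $\norm{A^{*T}a-b}_\infty\lesssim1/\ell$. Then w.h.p.\ $|\ip az-\ip bx|\lesssim\ell^{-0.1}$.
\end{Lemma}

For admissible $A$, take $a=a_i$ and let $b$ be the $i$th coordinate vector. The hypothesis holds because $\norm{\Delta_i}+\mu/\sqrt n\lesssim1/\ell$. Thus w.h.p.\ $\norm{A^Tz-x}_\infty<C/2$, and so
\begin{equation}\label{eq:sign}
\hat x=\Pi A^Tz,\qquad\sgn(\hat x)=\sgn(x).
\end{equation}

\paragraph{Update step.}
One sample contributes
\[
Z=(DA\hat x-z)\sgn(\hat x)^T,
\]
and the next iterate is $A^+=A-(\theta/q)\bar Z$, where $\bar Z$ is the average of $p$ independent copies of $Z$. Define
\[
\lambda_i=\ip{a_i}{a_i^*},\qquad \phi_i=\E\bigl[|x_i|\bigm| i\in S\bigr]\in[C,1],
\]
and put $\Lambda=\diag(\lambda_i)$, $\Phi=\diag(\phi_i)$ and $H=A\Lambda-A^*$. Since $\lambda_i-1=\ip{\Delta_i}{a_i^*}$, we have the identities
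\begin{equation}\label{eq:H}
H=\Delta+A(\Lambda-I),\qquad H_i=(\lambda_iI+a_i^*a_i^{*T})\Delta_i .
\end{equation}
So a step against $H$ contracts each column error. The next lemma shows that the algorithm takes such a step on average, and it bounds the fluctuations.

\begin{Lemma}\label{lem:mom}
For admissible $A$ and every $i$,
\begin{enumerate}
\item[(a)] $\norm{q^{-1}\E Z-H\Phi}_\rho\lesssim\eps$;
\item[(b)] $q^{-1}\E\norm{Z_i}^2\lesssim\rho^{-1}(\norm{\Delta_i}^2+q\norm\Delta_F^2)+k^2\eps^2\lesssim k/\rho$;
\item[(c)] $\norm{\E ZZ^T}+\norm{\E Z^TZ}\lesssim qk^2/\rho$.
\end{enumerate}
\end{Lemma}

\section{The Initialization Algorithm}\label{sec:init}

The initialization reweights the sample covariance by the correlations with two held-out samples $u$ and $v$. If their codes share exactly one atom, the result is nearly of rank one and reveals that atom.

\begin{quote}
\textbf{Algorithm 2.} The input is a set $\mathcal P_1$ of $p_1$ complete samples and a set $\mathcal P_2$ of $p_2$ incomplete samples. Start with an empty list, and repeat steps 1 and 2 until it contains $m$ vectors $\tilde a_1,\dots,\tilde a_m$.
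\begin{enumerate}
\item Draw $u,v$ uniformly from $\mathcal P_1$. Let $\widehat M_{u,v}$ be the average of $\ip zu\ip zv zz^T$ over $\mathcal P_2$, where $z=y/\rho$.
\item Accept the pair if the two largest singular values of $\widehat M_{u,v}$ satisfy $\sigma_1\ge C^2q/2$ and $\sigma_2<q/\ell$. In that case add the top singular vector to the list, unless it is within $1/\ell$ of a listed vector up to sign.
\item Output a minimizer $A^0$ of $\norm A$ subject to $\max_i\norm{a_i-\tilde a_i}\le\ell^{-3/2}$.
\end{enumerate}
\end{quote}

\begin{Theorem}\label{thm:init}
Suppose that $\mu\le\sqrt n/(k\ell^3)$ and that the nonzero entries of $x$ are mutually independent given $S$. Let $4(m/k)\ell^2\le p_1\le n^{O(1)}$ and $p_2\ge mk\ell^{14}/\rho$. Then w.h.p.\ Algorithm 2 stops after polynomially many draws, and $A^0$ is $(2\ell^{-3/2},2)$-near to $A^*$. For constant $\rho$, the same holds when $\mathcal P_1$ consists of rescaled incomplete samples $y/\rho$.
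\end{Theorem}

This gives the nearness guarantee of~\cite[Theorem 5]{NSH}. Three details of that statement deserve comment. Mutual independence is part of the model used in its proof~\cite[Appendix B]{NSH}. That proof ends with an unspecified projection onto the matrices that are close to the list and have norm at most $2\norm{A^*}$; the convex program in step 3 selects such a matrix. Finally, the statement says that the output columns have the same support as those of $A^*$. Neither the algorithm nor the proof there addresses zero patterns of atoms. We read the phrase as a matching between columns and atoms, and we claim nothing about zero patterns.

The key estimate concerns $M_{u,v}=\E[\ip zu\ip zv zz^T]$. Put $c_i=\E[x_i^4\mid i\in S]$, so that $1\le c_i\lesssim1$, and define a norm on $\R^n$ by $[u]^2=\norm u^2+\norm u_\infty^2/\rho$.

\begin{Lemma}\label{lem:four}
If the nonzero entries of $x$ are mutually independent given $S$, then for all fixed $u,v\in\R^n$,
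\[
\Bigl\lVert q^{-1}M_{u,v}-\sum_ic_i\ip{a_i^*}u\ip{a_i^*}v\,a_i^*a_i^{*T}\Bigr\rVert\lesssim k\eps^2\,[u]\,[v].
\]
\end{Lemma}

When $u$ and $v$ are samples, $A^{*T}u$ and $A^{*T}v$ are entrywise close to their codes, so the shared atoms dominate the sum. The lemma allows arbitrary $u$ and $v$, which is why they need not be fully observed.

\begin{thebibliography}{9}

\bibitem{NSH}
T.~V. Nguyen, A.~Soni, and C.~Hegde.
On learning sparsely used dictionaries from incomplete samples.
In \emph{International Conference on Machine Learning}, PMLR 80:3769--3778, 2018. Numbering follows arXiv:1804.09217.

\bibitem{AGMM}
S.~Arora, R.~Ge, T.~Ma, and A.~Moitra.
Simple, efficient, and neural algorithms for sparse coding.
In \emph{Conference on Learning Theory}, pages 113--149, 2015.

\bibitem{RS}
S.~Ruetz and K.~Schnass.
Convergence of alternating minimisation algorithms for dictionary learning.
arXiv:2304.01768, 2023.

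\bibitem{NOODL}
S.~Rambhatla, X.~Li, and J.~Haupt.
NOODL: Provable online dictionary learning and sparse coding.
arXiv:1902.11261, 2019.

\bibitem{IAR}
A.~Christie, M.~Moscoso, A.~Novikov, G.~Papanicolaou, and C.~Tsogka.
Iterative atom refinement: A monotonicity principle for dictionary learning.
arXiv:2609.23812, 2026.

\bibitem{NS}
V.~Naumova and K.~Schnass.
Fast dictionary learning from incomplete data.
\emph{EURASIP Journal on Advances in Signal Processing}, 2018:12, 2018.

\bibitem{Tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\end{thebibliography}

\appendix

\section{Analysis of Algorithm 1}\label{app:desc}

\subsection{Analysis of the encoding step}

\begin{proof}[Proof of Lemma~\ref{lem:enc}]
The difference equals $\ip wx$, where $w=A^{*T}Da-b$. We always have $\norm w\lesssim1/\rho$, and~\eqref{eq:hoeff} gives $\norm w_\infty\lesssim1/\ell$ w.h.p. Fix a mask for which this holds. Then
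\[
q\norm w_1\le q\sqrt m\,\norm w\lesssim k\eps\le1/\ell,\qquad q\norm w^2\lesssim\eps\le n^{-1/4}.
\]
For positive numbers $f_j$, Maclaurin's inequality gives
\[
\E\prod_{j\in S}f_j\le\Bigl(\frac1m\sum_jf_j\Bigr)^k\le\exp\Bigl(q\sum_j(f_j-1)\Bigr).
\]
Take $f_j=e^{r|w_j|}$ with $r=\ell^{1.8}$. Since $e^t-1\le t+t^2e^t$ for $t\ge0$,
\[
\log\E e^{r\norm{\Pi w}_1}\le rq\norm w_1+r^2q\norm w^2e^{r\norm w_\infty}\lesssim\ell^{0.8}+n^{-1/4+o(1)}.
\]
By Markov's inequality, $\norm{\Pi w}_1\le\ell^{-0.7}$ except with probability $\exp(O(\ell^{0.8})-\ell^{1.1})$. Hence w.h.p.\ $|\ip wx|\le\norm{\Pi w}_1\norm x_\infty\le\ell^{-0.1}$.
\end{proof}

\subsection{Analysis of the update step}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Admissibility and~\eqref{eq:H} give $\norm{a_i}\le2$, $\norm{H_i}\le3\norm{\Delta_i}$ and $\norm A^2+\norm H^2\lesssim1/\rho$. Write
\[
A^TDA^*=\Lambda+J+F,
\]
where $J$ is the off-diagonal part of $A^TA^*$ and $F=A^T(D-I)A^*$. By~\eqref{eq:sign}, after a negligible change we may take
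\[
Z=Nx\sgn(x)^T,\qquad N=D(H+A\Pi J+A\Pi F)\Pi .
\]
The matrix $N$ depends only on $S$ and $D$. By pairwise independence, $\E[xx^T\mid S]=\Pi$ and $\E[x\sgn(x)^T\mid S]=\Pi\Phi$. Writing $\E_i$ for expectation given $i\in S$, we obtain
\begin{equation}\label{eq:N}
\E Z=(\E N)\Phi,\qquad\E\norm{Z_i}^2=q\,\E_i\norm N_F^2,\qquad\E ZZ^T=k\,\E NN^T .
\end{equation}

(a) Averaging over $S$ with~\eqref{eq:avg} gives
\[
\E N=qH+q_2\bigl(\E[DAA^TD]A^*-A\Lambda\bigr)+(q-q_2)\E[DA\Diag F].
\]
The middle term has spectral norm $O(q^2/\rho^2)=O(q\eps)$. The $(t,j)$ entry of $\E[DA\Diag F]$ is $(\rho^{-1}-1)A_{tj}^2A^*_{tj}$, whose modulus is at most $B\eps A_{tj}^2$. So this matrix has absolute column sums $O(\eps)$ and absolute row sums $O(\eps/\rho)$. By the Schur test its spectral norm is $O(\eps/\sqrt\rho)$. This proves (a).

(b) Given $i\in S$, one further index lies in $S$ with probability at most $q$, and two do with probability at most $q^2$. Therefore
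\begin{equation}\label{eq:J}
\E_i\norm{\Pi J\Pi}_F^2\le q^2\norm{A^TA^*}_F^2+2q\norm{A^TA^*}^2\lesssim q^2m+q/\rho\lesssim k^2/n .
\end{equation}
Each entry of $F$ is centered with variance at most $4B^2/(\rho n)$, so $\E_i\norm{\Pi F\Pi}_F^2\lesssim k^2/(\rho n)$. Substitute $A=\Delta+A^*$ in the last term of $N$. By~\eqref{eq:block}, w.h.p.
\[
\norm N_F^2\lesssim\norm{DH\Pi}_F^2+\norm{DA\Pi J\Pi}_F^2+\norm{D\Delta\Pi}_F^2+\rho^{-1}\norm{\Pi F\Pi}_F^2 .
\]
Since $\E D^2=I/\rho$, up to a negligible error we get
\[
\E_i\norm N_F^2\lesssim\rho^{-1}\Bigl(\E_i\norm{\Delta\Pi}_F^2+\frac{k^2}{\rho n}\Bigr)
\le\rho^{-1}\bigl(\norm{\Delta_i}^2+q\norm\Delta_F^2\bigr)+k^2\eps^2 .
\]
Together with~\eqref{eq:N} and $q\norm\Delta_F^2\le k$, this proves (b).

(c) The matrix $Z$ has at most $k$ nonzero columns, so $Z^TZ\preceq k\diag(\norm{Z_i}^2)$. Thus (b) bounds $\E Z^TZ$. For the other product, \eqref{eq:block} gives w.h.p.
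\[
NN^T\preceq3D\Bigl(H\Pi H^T+\bigl(\norm{\Pi J\Pi}_F^2+4\bigr)A\Pi A^T\Bigr)D .
\]
By~\eqref{eq:J}, the diagonal matrix $\E[(\norm{\Pi J\Pi}_F^2+4)\Pi]$ has entries $O(q)$. So the average over $S$ of the middle factor has norm $O(q/\rho)$. Averaging over $D$ costs another factor $1/\rho$. By~\eqref{eq:N}, $\norm{\E ZZ^T}\lesssim kq/\rho^2\lesssim qk^2/\rho$.
\end{proof}

\section{Analysis of Algorithm 2}\label{app:init}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
We may assume $[u]=[v]=1$. The matrix in the lemma is symmetric, so it suffices to bound its quadratic form at a unit vector $w$. Put $\beta=A^{*T}Du$, $\beta'=A^{*T}Dv$ and $\xi=A^{*T}Dw$. Then $w^TM_{u,v}w=\E[\ip x\beta\ip x{\beta'}\ip x\xi^2]$. Averaging over $x$ first gives
\[
w^TM_{u,v}w=q\sum_ic_i\,\E[\beta_i\beta_i'\xi_i^2]
+q_2\,\E\sum_{i\ne j}\bigl(\beta_i\beta_i'\xi_j^2+2\beta_i\xi_i\beta_j'\xi_j\bigr).
\]
By Cauchy--Schwarz, the second sum has modulus at most
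\[
3\norm\beta\norm{\beta'}\norm\xi^2\lesssim(\norm{Du}^2+\norm{Dv}^2)\norm{Dw}^2 .
\]
Expanding in coordinates gives $\E[\norm{Du}^2\norm{Dw}^2]\le\rho^{-2}\norm u^2+\rho^{-3}\norm u_\infty^2=\rho^{-2}$, and likewise for $v$. So the second sum contributes $O(q^2/\rho^2)=O(qk\eps^2)$.

In the first sum, write each of the four factors as its mean plus a fluctuation. The means are the entries of $\bar\beta=A^{*T}u$, $\bar\beta'=A^{*T}v$ and $\bar\xi=A^{*T}w$. Each fluctuation has the form $\sum_t(d_t-1)f_t$ with $\sum_tf_t^2\le B^2/n$. As $\E(d_t-1)^2\le\rho^{-1}$ and $\E(d_t-1)^4\le\rho^{-3}$, its fourth moment is at most
\[
\nu^4:=3B^4/(\rho^3n^2).
\]
Let $b_i=|\bar\beta_i|+|\bar\beta_i'|+|\bar\xi_i|$, so that $\sum_ib_i^2\lesssim1$. Terms with exactly one fluctuation have mean zero. H\"older's inequality bounds those with two or more:
\[
\bigl|\E[\beta_i\beta_i'\xi_i^2]-\bar\beta_i\bar\beta_i'\bar\xi_i^2\bigr|
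\lesssim b_i^2\nu^2+b_i\nu^3+\nu^4\lesssim b_i^2\nu^2+\nu^4 .
\]
These errors sum to $O(\nu^2+m\nu^4)=O(1/(\rho^3n))=O(k\eps^2)$. Finally, $\sum_ic_i\bar\beta_i\bar\beta_i'\bar\xi_i^2$ is the quadratic form of the sum in the lemma.
\end{proof}

\section{Sample Complexity}\label{app:sample}

We use the matrix Bernstein inequality~\cite[Theorem 1.6]{Tropp}. Let $X^{(j)}$ be independent, centered $n_1\times n_2$ matrices of norm at most $R$. If both $\sum_j\E X^{(j)}X^{(j)T}$ and $\sum_j\E X^{(j)T}X^{(j)}$ have norm at most $V$, then for $t\ge0$,
\[
\mathbb P\Bigl[\Bigl\lVert\sum_jX^{(j)}\Bigr\rVert\ge t\Bigr]\le(n_1+n_2)\exp\Bigl(-\frac{t^2/2}{V+Rt/3}\Bigr).
\]

\begin{Lemma}\label{lem:bern}
Let $X$ be a random matrix with dimensions $O(n)$. Suppose that $\norm X\le R$ w.h.p., and that $\E XX^T$ and $\E X^TX$ have norm at most $\sigma^2\le n^{O(1)}$. Then w.h.p.\ the average $\bar X$ of $p$ independent copies satisfies
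\[
\norm{\bar X-\E X}\lesssim\ell\sqrt{\sigma^2/p}+\ell^2R/p+n^{-10}.
\]
\end{Lemma}

\begin{proof}
Apply Bernstein's inequality to the centered copies of $X\one_{\norm X\le R}$, with $t=\ell\sqrt{p\sigma^2}+\ell^2R$. Truncation and centering do not increase either second moment. The average of the discarded parts has expected norm $n^{-\omega(1)}$ by Cauchy--Schwarz. By Markov's inequality, its norm is w.h.p.\ at most $n^{-10}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:desc}}

Fix an admissible $A$, and put $\Delta^+=A^+-A^*$ and $Q=\Delta-\theta H\Phi$. Lemma~\ref{lem:mom}(a) says that $\norm{\E\Delta^+-Q}_\rho\lesssim\eps$. By~\eqref{eq:H}, $Q_i$ is the image of $\Delta_i$ under a symmetric matrix with eigenvalues $1-\theta\phi_i\lambda_i$ and $1-\theta\phi_i(\lambda_i+1)$. Also, $Q=\Delta(I-\theta\Phi)-\theta A(\Lambda-I)\Phi$. Since $|\lambda_i-1|\le1/\ell$ and $4\tau\le\theta\phi_i\le1/2$, it follows that
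\begin{equation}\label{eq:contract}
\norm{Q_i}\le(1-2\tau)\norm{\Delta_i},\qquad\sqrt\rho\,\norm Q\le(1-4\tau)2L+O(1/\ell).
\end{equation}

\paragraph{The iterates stay admissible.}
W.h.p.\ $x$ and $\hat x$ have $k$ nonzero entries, each of modulus at most $\ell$. Then $\norm{DA\hat x-z}\lesssim\rho^{-3/2}\sqrt k\,\ell$, and so $\norm Z_\rho\lesssim k^2\ell$. By Lemma~\ref{lem:mom}(b,c), we may apply Lemma~\ref{lem:bern} to $\sqrt\rho\,Z$ and to each $Z_i$, with $R\lesssim k^2\ell$ and $\sigma^2\lesssim qk^2$. As $k^2/p\le q\ell^{-5}$, w.h.p.\ $\norm{\bar Z-\E Z}_\rho\lesssim q\ell^{-3/2}$. Hence $\norm{\Delta^+-Q}_\rho\lesssim\ell^{-3/2}$, and $A^+$ is admissible by~\eqref{eq:contract}.

Let $\mathcal G_s$ be the event that $A^0,\dots,A^s$ are admissible. The matrix $A^0$ is admissible and each step uses fresh samples, so $\mathcal G=\mathcal G_T$ holds w.h.p.

\paragraph{The error contracts.}
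By the bias--variance identity and~\eqref{eq:contract},
\[
\E\norm{\Delta_i^+}^2\le\bigl((1-2\tau)\norm{\Delta_i}+O(\eps)\bigr)^2+\frac{\E\norm{Z_i}^2}{q^2p}.
\]
Apply convexity of the square to the first term and Lemma~\ref{lem:mom}(b) to the second. Since $k^2\le qp$,
\[
\E\norm{\Delta_i^+}^2\le(1-2\tau)\norm{\Delta_i}^2+O\Bigl(\frac{\norm{\Delta_i}^2+q\norm\Delta_F^2}{\rho qp}\Bigr)+O(\eps^2).
\]
Put $e_i^s=\E[\norm{a_i^s-a_i^*}^2\one_{\mathcal G_s}]$. Conditioning on $A^0,\dots,A^s$ and using $\mathcal G_{s+1}\subseteq\mathcal G_s$, we obtain
\[
e_i^{s+1}\le(1-2\tau)e_i^s+\tau\gamma\max_je_j^s+K'\eps^2,
\]
where $K'$ is a constant and $\gamma=O(m/(\rho p))$ is at most $1$. The numbers $b_i=\max\{e_i^0,\gamma\delta^2\}$ satisfy $\gamma\max_jb_j\le\gamma\delta^2\le b_i$. Induction on $s$ therefore gives $e_i^s\le(1-\tau)^sb_i+K'\eps^2/\tau$. Since $\mathcal G\subseteq\mathcal G_s$, the theorem follows. \qed

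\subsection{Proof of Theorem~\ref{thm:init}}

\paragraph{The held-out samples.}
W.h.p., every $u\in\mathcal P_1$ and its code $\alpha$ satisfy
\begin{equation}\label{eq:probe}
\norm\alpha_\infty\le\ell^{0.6},\qquad\norm{A^{*T}u-\alpha}_\infty\lesssim\ell^{-2.4},\qquad[u]^2\lesssim k+\ell^2 .
\end{equation}
The second bound follows from the first, because $u=A^*\alpha$ and $k\mu/\sqrt n\le\ell^{-3}$. For the third, independence gives $\E e^{\norm\alpha^2/G^2}\le2^k$, so $\norm\alpha^2\lesssim k+\ell^2$ w.h.p. Moreover, $[u]^2\le(L^2+B^2k/(\rho n))\norm\alpha^2\lesssim\norm\alpha^2$.

For constant $\rho$, \eqref{eq:probe} also holds for a rescaled incomplete sample $u=DA^*\alpha$, with constants depending on $\rho$. Indeed, the mask multiplies $[u]$ by at most $1/\rho$. By~\eqref{eq:hoeff}, applied conditionally on $\alpha$, it changes each entry of $A^{*T}u$ by $O(\eps\sqrt k\,\ell^2)=O(n^{-1/8}\ell^2)$. The rest of the proof covers both cases.

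W.h.p., for every $i$ there are also two samples in $\mathcal P_1$ whose codes have supports meeting exactly in $\{i\}$. To see this, form blocks of $\lceil1/q\rceil$ samples. A block has a support containing $i$ with probability at least $1-1/e$. The first such supports in two different blocks share another index with probability at most $(k-1)^2/(m-1)\le1/2$. So each pair of blocks succeeds with probability at least $1/6$, and there are at least $\ell^2$ disjoint pairs. Fix a set $\mathcal P_1$ that has this property and satisfies~\eqref{eq:probe}.

\paragraph{The weighted covariance.}
Let $u,v\in\mathcal P_1$ have codes $\alpha,\alpha'$, and put $W=A^*\diag(c_i\alpha_i\alpha_i')A^{*T}$. By~\eqref{eq:probe},
\[
|\ip{a_i^*}u\ip{a_i^*}v-\alpha_i\alpha_i'|\lesssim\ell^{-1.8},\qquad k\eps^2[u][v]\lesssim\ell^{-2}.
\]
Lemma~\ref{lem:four} and $\norm{A^*}\le L$ then give $\norm{q^{-1}M_{u,v}-W}\lesssim\ell^{-1.8}$. Taking $v=u$ shows that $\norm{M_{u,u}}\lesssim q\ell^2$.

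Let $X=\ip zu\ip zv zz^T$. Lemma~\ref{lem:enc}, with $a=u/(\ell\norm u)$ and $b=0$, gives $|\ip zu|\lesssim\sqrt k\,\ell^2$ w.h.p., and likewise for $v$. By~\eqref{eq:block}, $\norm z^2\lesssim k\ell^2/\rho$ w.h.p. So for some $R\lesssim k^2\ell^6/\rho$, w.h.p.
\[
\norm X\le R\qquad\text{and}\qquad X^2\preceq R\ip zu^2zz^T .
\]
Up to a negligible error, $\norm{\E X^2}\le R\norm{M_{u,u}}\lesssim Rq\ell^2$. Since $R/p_2\lesssim q\ell^{-8}$, Lemma~\ref{lem:bern} gives $\norm{\widehat M_{u,v}-M_{u,v}}\lesssim q\ell^{-2}$. Hence w.h.p., for all pairs at once,
\begin{equation}\label{eq:W}
\norm{q^{-1}\widehat M_{u,v}-W}\lesssim\ell^{-1.8}.
\end{equation}

\paragraph{The test.}
Let $U$ be the intersection of the supports of $\alpha$ and $\alpha'$. For $i\in U$ we have $|c_i\alpha_i\alpha_i'|\ge C^2$. By Gershgorin's theorem, the Gram matrix of the atoms in $U$ has eigenvalues at least $1-k\mu/\sqrt n\ge3/4$. So $W$ has exactly $|U|$ nonzero singular values, each at least $3C^2/4$. By~\eqref{eq:W} and Weyl's inequality, the pair is accepted exactly when $|U|=1$.

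Suppose that $U=\{i\}$. The top singular vector $f$ of $q^{-1}\widehat M_{u,v}$ is then an eigenvector, with an eigenvalue of modulus at least $C^2/2$. Project the eigenvalue equation onto the orthogonal complement of $a_i^*$. This annihilates $Wf$, so~\eqref{eq:W} shows that $f$ is within $O(\ell^{-1.8})$ of $\pm a_i^*$.

\paragraph{The output.}
Up to sign, two estimates of the same atom are within $1/\ell$ of each other, while estimates of different atoms are more than $1$ apart. W.h.p.\ a sequence of $\lceil p_1^2\ell^2\rceil$ draws contains every pair. So the algorithm stops by then, with exactly one estimate of each atom. After relabeling, $A^*$ is feasible in step 3. Therefore $\norm{A^0}\le\norm{A^*}$, which gives $\norm{A^0-A^*}\le2\norm{A^*}$, and also $\max_i\norm{a_i^0-a_i^*}\le2\ell^{-3/2}$. \qed

\section{Two Remarks on the Original Statements}\label{app:remarks}

\paragraph{Democracy.}
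By Assumption~\ref{as:flat}, each atom has at least $3n/(4B^2)$ entries of modulus at least $1/(2\sqrt n)$. Since $m\ge n$, double counting gives two atoms that both have such entries in $\Omega(n)$ common rows. On at least half of these rows, the products of their entries have the same sign. Restricted to that half, the two atoms have normalized inner product of modulus at least $1/(4B^2)$. Democracy would thus force $\mu\ge\sqrt n/(4B^2)$, which contradicts Assumption~\ref{as:inc}.

\paragraph{The term $\gamma\delta^2$.}
Let $A^*$ be a normalized Hadamard matrix. Take $\rho=1$, $k=\lceil\ell^2\rceil$, $\delta=\ell^{-2}$ and independent uniform $\pm1$ coefficients. Start from $A^0=A^*\diag(1,1+\delta,\dots,1+\delta)$, whose first column is exact. The encoding is always sign-correct, and
\[
Z_1=(2\delta+\delta^2)\,x_1\sum_{j\ne1}x_ja_j^*
\]
is centered. Hence
\[
\E\norm{a_1^1-a_1^*}^2=\frac{\theta^2(2\delta+\delta^2)^2(k-1)}{qp}=\Theta\Bigl(\frac{m\delta^2}{p}\Bigr).
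\]
This is the order of $\gamma\delta^2$. For $p=\widetilde O(mk)$ it is far larger than $\sqrt{k/n}$, so the term cannot be omitted from Theorem~\ref{thm:desc}.

\end{document}
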